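\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cU}{\mathcal{U}}

\title{\LARGE\bf Tracking an Unstable System over Time-Varying Directed Graphs Can Require Polynomially Many Bits per Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits the nodes of a distributed observer must exchange when their directed communication graph changes with time. Each node broadcasts one $R$-bit message per time-step and is not told who hears it. If one node observes the process and the graph is fixed and strongly connected, any $R$ above the entropy of the process suffices, whatever the size of the network. We show that on time-varying graphs this data-rate theorem fails by a polynomial factor. Fix an unstable mode, and suppose that $N_0$ nodes cannot sense it. Then an observer that converges on every sequence of strongly connected directed graphs needs $R=\Omega((N_0/\log N_0)^{1/5})$. The bound allows arbitrary nonlinear coding, unlimited memory, node identifiers and shared randomness. It is witnessed by an i.i.d.\ graph sequence whose law the nodes may know. In the other direction, known network coding methods give a randomized observer with $R=O(\sqrt N)$ on $N$ nodes, for any fixed, jointly observable process with bounded initial state. The exact exponent remains open.
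\end{abstract}

\section{Introduction}
When the measurements of an LTI system $\bx[k+1]=\bA\bx[k]$ reach an observer through a noiseless digital link, the data-rate theorem gives the cost of estimation. The state can be tracked if the link carries more than
\[
h_{\bA}=\sum_{\lambda}\max\{0,\log_2|\lambda|\}
\]
bits per time-step, and it cannot be tracked with fewer \cite{TM,NE}. The sum runs over the eigenvalues of $\bA$, with multiplicity. The same rate lets one sensor inform a whole network over a fixed, strongly connected graph, since its bit stream can be relayed down a spanning tree.

Distributed observers with real-valued messages are well understood on fixed graphs \cite{PM,WM,MS}. Mitra, Richards, Bagchi and Sundaram \cite{MRBS,MRBS2} showed that time variation is no obstacle to them either. In their observer, a node broadcasts its estimate with a few counters, called freshness indices, and never needs to know who is listening. This works for every jointly observable system on every jointly strongly connected sequence of directed graphs. Counters suffice because a fresh real-valued estimate replaces everything that the receiver has missed. A message of a few bits cannot do that. We are led to the following question: \emph{is the required message length determined by the process and the connectivity period, or must it grow with the network?}

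Earlier work bearing on this question can be sorted by three attributes. (i) Is the topology fixed? (ii) Is information about the links supplied for free? (iii) Are the relays restricted in how they code? The estimation results in \cite{MatSav,Li} concern a given communication network. Wireless erasure networks attain their cut-set bound when the destination is told all erasure locations \cite{Dana}, or when acknowledgments are available \cite{SH}. Network coding attains order-optimal throughput on dynamic graphs if its headers are not counted \cite{Hae}. When they are counted, Haeupler and Karger \cite{HK} obtain throughput of order $R^2/N$ from messages of $R\le N$ bits. The dissemination lower bounds in \cite{KLO,Dutta,HKuhn} assume relays that forward packets unchanged. None of these results rules out an observer whose message length is the entropy plus the length of a counter.

The main \textbf{contribution} of this paper is to rule out all such observers on directed graphs, in the model where a node sends the same message to all its listeners and is not told who they are. If $N_0$ nodes cannot sense a fixed unstable mode, then messages of $\Omega((N_0/\log N_0)^{1/5})$ bits are necessary in the worst case, even when the graph is strongly connected at every step (Theorem~\ref{thm:main}). No structure is imposed on the observer. In particular, it may code over arbitrarily long blocks, and it may spend part of its messages on learning the topology.

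The closest lower bound that we know of is due to Haeupler and Kuhn \cite[Theorem~3]{HKuhn}. They show a slowdown of about $N^{1/3}$ when only the source codes, against an adversary that sees each round's messages before choosing the graph. Our bound lets every node code, and our graphs are drawn independently of the observer. Their bound holds on undirected graphs, and ours does not cover that case.

The key idea is to hide the few useful messages that a relay hears among many messages that the next node already has. We measure how strongly each reception influences the relay's later output. The total influence of the redundant receptions is limited by the length of that output. A relay that cannot tell the two kinds apart must therefore give little influence to the useful ones as well. Strong connectivity forces a feedback route that could identify the useful receptions, so we make many such stages share one route. Charging a transcript coordinate by coordinate, and across independent copies, is in the spirit of direct-sum arguments in information complexity \cite{BJKS}. The proof itself uses only standard facts about entropy \cite{CT}.

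\section{Problem Formulation and Background}
Nodes $1,\dots,N$ measure a process according to
\begin{equation}
\bx[k+1]=\bA\bx[k],\qquad \mathbf{y}_i[k]=\bC_i\bx[k],\qquad \bx[k]\in\mathbb{R}^n,\qquad \|\bx[0]\|\le 1 .
\end{equation}
Throughout, $(\bA,\bC)$ is observable, where $\bC$ stacks the matrices $\bC_i$. Node $j$ \emph{hears} node $i$ at time $k$ if $(i,j)$ is an edge of the directed graph $\mathcal{G}[k]$. We use the connectivity condition of \cite{MRBS}, with a known period $T\ge1$.

\begin{assumption}\label{as:conn}
For each integer $q\ge0$, the union of the graphs $\mathcal{G}[k]$ over the window $qT\le k<(q+1)T$ is strongly connected.
\end{assumption}

In an \emph{$R$-bit observer}, with $R\ge1$ an integer, each node $i$ produces at each time $k$ an estimate $\hat\bx_i[k]$ and a message in $\{0,1\}^R$. The message is delivered to all nodes that hear $i$ at time $k$. Both outputs are arbitrary measurable functions of
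\begin{itemize}
\item the node's measurements up to time $k$;
\item the messages it received before time $k$, with their senders and arrival times;
\item a random seed, shared by all nodes and independent of $\bx[0]$ and the graphs.
\end{itemize}
These functions may depend on $i,k,N,T,\bA$ and $\bC$. The observer is \emph{convergent} if $\hat\bx_i[k]-\bx[k]\to0$ in probability for every node, every initial state in the unit ball, and every graph sequence satisfying Assumption~\ref{as:conn}. Our \textbf{objective} is to bound the least $R$ that admits a convergent observer.

Let $\cU$ be an $\bA$-invariant subspace with
\begin{equation}\label{eq:h}
h=\log_2\bigl|\det(\bA|_{\cU})\bigr|>0 .
\end{equation}
For example, $\cU$ may correspond to one unstable mode, or it may be the whole unstable subspace, in which case $h=h_{\bA}$. Node $i$ is \emph{blind} to $\cU$ if $\bC_i\,\cU=\{0\}$.

Entropy $H$, mutual information $I$ and relative entropy $D$ are measured in nats, so a message has entropy at most $R\ln2\le R$. We recall the usual volume argument behind the data-rate theorem.

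\begin{lemma}\label{lem:vol}
Let $\bx[0]$ be uniform on the unit ball of $\cU$. Every random vector $\hat\bx$ satisfies
\[
I(\bx[0];\hat\bx)\ge\bigl(kh\Pr\{\|\hat\bx-\bx[k]\|\le1\}-1\bigr)\ln2 .
\]
\end{lemma}
\begin{proof}
The map $\bA^k$ multiplies volumes in $\cU$ by $2^{kh}$. Hence the event in braces has probability at most $2^{-kh}$ under the product of the laws of $\bx[0]$ and $\hat\bx$. Apply the data-processing inequality for relative entropy to the indicator of this event.
\end{proof}

\section{Illustrative Example}
This section gives intuition only. A sender and a receiver are separated by $m$ relays. With a small probability $f$, a round is \emph{public}: the receiver hears the sender directly, and so does a random half of the relays. Otherwise the round is \emph{private}: one random relay hears the sender, and the receiver hears that relay. Every round contains a path from sender to receiver. However, the relay chooses its message before it hears the sender, so it can pass on what it learns only in a later round.

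Suppose that $fm$ is large. Only about a fraction $2/(fm)$ of the messages stored at a relay come from private rounds, and the relay does not know which ones they are. If it forwards a stored message, the receiver almost always has it already. If it sends a combination of many stored messages, the receiver must learn which public ones the relay heard in order to cancel them. At about one bit each, $R$ bits account for about $R$ stored messages. This suggests a throughput of order
\begin{equation}\label{eq:heur}
fR+\frac{R^2}{fm},
\end{equation}
which is a constant when $f\approx1/R$ and $m\approx R^3$.

Two difficulties remain. First, \eqref{eq:heur} has to be proved for all codes. Second, in a strongly connected graph the receiver can tell the relays which rounds were public, at a cost of about $f\log(1/f)$ bits per round. We will therefore place many stages in series, so that $R$ bits of feedback cannot serve them all. This takes about $R/f\approx R^2$ stages, and hence about $R^5$ nodes.

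\section{Algorithm}\label{sec:algo}
We first record an upper bound for comparison. It adapts random linear network coding, with the projection analysis of Haeupler \cite{Hae} and the equal split between header and payload of Haeupler and Karger \cite{HK}.

\begin{proposition}\label{prop:upper}
Let $h_{\bA}>0$ and $b=\lceil\sqrt{8NTh_{\bA}}+8Th_{\bA}+n\rceil$. There is a convergent randomized $2b$-bit observer.
\end{proposition}
\begin{proof}
Group the eigenvalues of $\bA$ by modulus. The associated spectral projections are real polynomials in $\bA$, so they preserve the row space of each node's observability matrix. These row spaces together span all linear functionals. We can therefore write $\bx[0]=\sum_{s=1}^n\xi_s\mathbf{v}_s$, where $\mathbf{v}_s$ lies in the spectral subspace of some modulus $r_s$, and $\xi_s$ is known exactly to some node, its \emph{owner}, from time $n$ on. Each $\xi_s$ lies in a known bounded interval, and $\|\bA^k\mathbf{v}_s\|=O(k^nr_s^k)$. It suffices that all nodes learn the binary digits of $\xi_s$ at an asymptotic rate above $\log_2r_s$, whenever $r_s\ge1$.

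Put $\tau=4(N+b)T$, and allot $\lfloor2\tau\log_2(r_s)/b\rfloor+1$ packets to each such coordinate. The total is at most $2\tau h_{\bA}/b+n\le b$. Add dummy packets, owned by node $1$, to make it exactly $b$. Starting at a window boundary after time $n$, the nodes repeat the following epoch, which lasts at most $\tau$ steps.
\begin{itemize}
\item \textbf{Initialization.} Owners fill each packet with the next $b$ digits, and prefix the $p$-th packet with the $p$-th unit vector of $\mathbb{F}_2^b$ as its header. Vectors from earlier epochs are discarded.
\item \textbf{Coding.} For $3(N+b+1)$ windows, each node broadcasts at every step a uniformly random element of the $\mathbb{F}_2$-span of the vectors it holds. A node decodes all packets if its headers span $\mathbb{F}_2^b$.
\item \textbf{Check.} For $N-1$ windows, nodes that failed to decode, or have heard of a failure, broadcast a flag. All nodes then agree on whether the epoch succeeded. If it failed, the same digits are sent again.
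\end{itemize}
Fix a nonzero $\mu\in\mathbb{F}_2^b$, and consider the nodes holding a header that is not orthogonal to $\mu$. This set is initially nonempty. Until it contains all nodes, some edge leaves it in each window, so it grows with conditional probability at least $1/2$. After $w$ windows it is incomplete with probability at most $\Pr\{\mathrm{Bin}(w,1/2)\le N\}\le2^N(3/4)^w$. For $w=3(N+b+1)$ this is at most $2^{-b-1}$. By a union bound over $\mu$, each epoch succeeds with probability at least $1/2$, independently of the others. The strong law of large numbers gives the required digit rates almost surely.
\end{proof}

\section{Main Result and Analysis}
Our main result shows that a polynomial dependence on the network size cannot be avoided.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\cU$ satisfy \eqref{eq:h}, and suppose that $N_0\ge1$ nodes are blind to $\cU$. If a convergent $R$-bit observer exists, then $R\ge hT$ and
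\begin{equation}\label{eq:main}
N_0\le c\left(\frac{R}{hT}\right)^{3}\left(R+\frac1{hT}\right)^{2}\log_2\frac{2R}{hT}.
\end{equation}
In particular, $R=\Omega\bigl((N_0/\log N_0)^{1/5}\bigr)$ for fixed $h$ and $T$, including $T=1$.
\end{theorem}

After defining a random network, we establish three facts. (i) Unless the streams entering a stage carry much information about its links, a relay treats private and public receptions alike (Lemma~\ref{lem:alike}). (ii) The information leaving a block of stages is then small (Lemma~\ref{lem:two}). (iii) Hence, if much information passed through the middle of the chain, the information leaving larger and larger blocks would grow geometrically, until it exceeded the message length (Lemma~\ref{lem:chain}).

\subsection*{The network}
Fix $f\in(0,1/2]$ and integers $m\ge2$ and $L\ge1$. The network contains \emph{hubs} $u_0,\dots,u_{2L}$, a set of $m$ \emph{relays} for each \emph{stage} $\ell=1,\dots,2L$, and one \emph{target}. These nodes, except for $u_0$, are the $2L(m+1)+1$ \emph{inner} nodes. There may be any number of further nodes.

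In every round, $u_0$ hears all nodes and all nodes hear $u_{2L}$. The remaining edges are drawn independently for each stage $\ell$ and round $t$.
\begin{itemize}
\item With probability $f$ the round is \emph{public}, written $F_t=1$. Then $u_\ell$ hears $u_{\ell-1}$, and each relay of the stage hears $u_{\ell-1}$ independently with probability $1/2$.
\item Otherwise the round is \emph{private}, written $F_t=0$. One uniformly chosen relay of the stage hears $u_{\ell-1}$ and is heard by $u_\ell$.
\end{itemize}
Every such graph contains a path from $u_0$ to $u_{2L}$, so it is strongly connected.

Consider $K$ rounds of a deterministic protocol with $R$-bit messages. An input $x$, independent of the graphs, may be given to all nodes except the inner ones. For stage $\ell$ we use the following notation, dropping the superscript when the stage is clear.
\begin{center}
\begin{tabular}{ll}
$S_{j,t}$ & the indicator that relay $j$ hears $u_{\ell-1}$ in round $t$;\\
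$\Omega^\ell$ & all variables $F_t$ and $S_{j,t}$ of the stage;\\
$Y^\ell_t$ & the message of $u_{\ell-1}$;\\
$J^\ell_t,\ V^\ell_t$ & the node that $u_\ell$ hears over its random edge, and that node's message;\\
$a_{j,t}$ & the input of relay $j$: it is $Y_t$ if $S_{j,t}=1$, and a blank $\bot$ otherwise.
\end{tabular}
\end{center}
Let $W_t$ be the message of $u_{2L}$, which is all that the target hears. A symbol without a time index denotes the whole sequence, and subscripts such as $<t$ select part of it. The construction has four properties.
\begin{enumerate}
\item[(C1)] All messages of round $t$ are functions of $x$ and the graphs of earlier rounds.
\item[(C2)] The message of relay $j$ in round $t$ is a function of $(a_{j,<t},W_{<t})$.
\item[(C3)] $Y^{\ell+1}$ is a function of $(V^\ell,J^\ell,W)$, and hence of $(Y^\ell,\Omega^\ell,W)$.
\item[(C4)] $W_t$ is a function of $V^\ell_{<t}$, $J^\ell$ and $\Omega^{\ell+1},\dots,\Omega^{2L}$.
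\end{enumerate}
The last holds because $u_\ell$ and the relays and hubs after it hear only $V^\ell$ and one another. We take all message functions to be defined on all inputs, extending them arbitrarily if necessary.

\subsection*{Private and public receptions}
We begin with a change-of-measure inequality. The \emph{odds} of a bit $\xi$ are $\Pr\{\xi=1\}/\Pr\{\xi=0\}$.

\begin{lemma}\label{lem:odds}
Let $\PP\ll\QQ$ be laws of a finite random variable $(U,\xi_1,\dots,\xi_K)$, where the $\xi_t$ are bits. Let the weight $\psi_t\in[0,1]$ be a function of $(U,\xi_{<t})$, and let $0<\gamma\le1/3$. Put
\[
\Sigma_1=\sum_t\E_{\PP}[\psi_t\xi_t],\qquad \Sigma_0=\sum_t\E_{\PP}[\psi_t(1-\xi_t)] .
\]
Consider the $\QQ$-odds of $\xi_t$ given $(U,\xi_{<t})$, wherever $\psi_t>0$.
\begin{enumerate}
\item[(a)] If they are always at most $\gamma$, then $\Sigma_1\le3\gamma\Sigma_0+D(\PP\|\QQ)$.
\item[(b)] If they are always at least $\gamma$, then $(\gamma/3)\Sigma_0\le\Sigma_1+D(\PP\|\QQ)$.
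\end{enumerate}
\end{lemma}
\begin{proof}
Let $G_t=\psi_t(\xi_t-3\gamma(1-\xi_t))$ in case (a), and $G_t=\psi_t(\gamma(1-\xi_t)/3-\xi_t)$ in case (b). On $[0,1]$ we have $e^y\le1+1.8y$ and $e^{-y}\le1-0.6y$. Thus $\E_{\QQ}[e^{G_t}\mid U,\xi_{<t}]\le1$ in both cases, and $G=\sum_tG_t$ satisfies $\E_{\QQ}e^G\le1$. The Donsker--Varadhan inequality $\E_{\PP}G\le D(\PP\|\QQ)+\ln\E_{\QQ}e^G$ gives the claims.
\end{proof}

\begin{lemma}\label{lem:alike}
Fix a stage, and assume $fm\ge216$. Let $Z$ be a finite random variable, and put $\iota=I(\Omega;Z)$. If each $\psi_{j,t}\in[0,1]$ is a function of $(Z,S_j,F_{>t})$, then
\[
\sum_{j,t}\E[(1-F_t)S_{j,t}\psi_{j,t}]\le\frac{216}{fm}\sum_{j,t}\E[F_t\psi_{j,t}]+\frac{150}{f}\,\iota .
\]
\end{lemma}
\begin{proof}
Fix a relay $j$, and write $S_t=S_{j,t}$ and $\psi_t=\psi_{j,t}$. Given $F$, the $S_t$ are independent, with mean $1/2$ if $F_t=1$ and mean $1/m$ if $F_t=0$. Let $\PP$ be the true law of $(Z,F,S)$, and define
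\[
\QQ=\PP_{Z,F}\,\PP_{S|F},\qquad \QQ_0=\PP_Z\,\PP_{F,S}.
\]
Then $D(\PP\|\QQ)=\theta_j:=I(S;Z\mid F)\le\iota$ and $D(\PP\|\QQ_0)\le\iota$. All expectations below are under $\PP$.

Let $\chi_t=1$ if the $\QQ$-odds of $F_t$ given $(Z,F_{>t},S_{<t})$ are below $f/36$. Otherwise, and on $\QQ$-null histories, let $\chi_t=0$. Under $\QQ$, conditioning further on $S_{\ge t}$ multiplies these odds by $m/2$ if $S_t=1$, and by $\frac{1/2}{1-1/m}\in[\frac12,1]$ if $S_t=0$. Set
\[
n_0=\sum_t\E[\chi_t(1-S_t)(1-F_t)],\qquad n_1=\sum_t\E[\chi_t(1-S_t)F_t].
\]
We apply Lemma~\ref{lem:odds} in two orders. The \emph{backward} order reveals $(Z,S)$ and then $F_K,\dots,F_1$. The \emph{forward} order reveals $(Z,F)$ and then $S_1,\dots,S_K$. In both orders, $\chi_t$ is known before the bit with index $t$ is revealed.

In the backward order, take the bit $1-F_t$ with weight $(1-\chi_t)S_t\psi_t$. Where the weight is positive, the $\QQ$-odds of this bit are at most $72/(fm)$. Hence
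\begin{equation}\label{eq:a1}
\sum_t\E[(1-\chi_t)(1-F_t)S_t\psi_t]\le\frac{216}{fm}\sum_t\E[F_t\psi_t]+\theta_j .
\end{equation}
In the forward order, take the bit $S_t$ with weight $\chi_t(1-F_t)$. Its $\QQ$-odds are at most $2/m$, so
\begin{equation}\label{eq:a2}
\sum_t\E[\chi_t(1-F_t)S_t]\le\frac6m\,n_0+\theta_j .
\end{equation}
Finally, in the backward order, take the bit $F_t$ with weight $\chi_t(1-S_t)$. Its odds are at most $f/36$ under $\QQ$, and at least $f/2$ under $\QQ_0$. Parts (a) and (b) give
\[
n_1\le\frac f{12}\,n_0+\theta_j,\qquad \frac f6\,n_0\le n_1+\iota ,
\]
and so $n_0\le24\iota/f$. Add \eqref{eq:a1} and \eqref{eq:a2}, and sum over $j$. This gives the desired inequality with remainder $144\iota/f+2\sum_j\theta_j$. Since $f\le1/2$, it remains to show that
\begin{equation}\label{eq:theta}
\textstyle\sum_j\theta_j\le5\iota .
\end{equation}

Let $\pi$ be the law of the vector $(S_{j,t})_j$ given $F_t$. We claim that every $\nu\ll\pi$ satisfies
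\begin{equation}\label{eq:marg}
\textstyle\sum_jD(\nu_j\|\pi_j)\le5D(\nu\|\pi),
\end{equation}
where subscripts denote marginals. If $F_t=1$, then $\pi$ is a product law, and this holds with constant $1$. If $F_t=0$, then $\pi$ is uniform on the unit vectors. Let $p_j$ be the mass that $\nu$ gives to the $j$-th one. By $\ln y\le y-1$ and Pinsker's inequality,
\[
\sum_jD(\nu_j\|\pi_j)-D(\nu\|\pi)=\sum_j(1-p_j)\ln\frac{1-p_j}{1-1/m}\le2\sum_j\Bigl(p_j-\frac1m\Bigr)^2\le4D(\nu\|\pi).
\]
This proves \eqref{eq:marg}. By the chain rule, $\theta_j$ is the sum over $t$ of the expected divergence from $\pi_j$ of the law of $S_{j,t}$ given $(Z,F,S_{j,<t})$. By convexity, this can only increase if we also condition on the earlier indicators of the other relays. Summing over $j$, and using \eqref{eq:marg} and the chain rule again, gives $\sum_j\theta_j\le5I((S_j)_j;Z\mid F)\le5\iota$.
\end{proof}

\subsection*{Information leaving a block of stages}
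Let $\iota_\ell=I(\Omega^\ell;Y^\ell,W)$. This is what the two streams entering stage $\ell$ reveal about its links.

\begin{lemma}\label{lem:two}
Let $\eta\in(0,1/2]$, and put
\[
\kappa=4\Bigl(R+\frac1\eta\Bigr),\qquad \varepsilon=\frac{216\kappa}{fm},\qquad \Gamma=\frac{150\kappa}{f}.
\]
Assume $\varepsilon\le1/4$. For stages $\alpha<\beta$ and $X=(x,\Omega^{\alpha+1},\dots,\Omega^{\beta-1})$,
\[
I(X;Y^{\alpha+1},W)\le K(2fR+6\eta+8\varepsilon R)+\Gamma(\iota_\alpha+\iota_\beta).
\]
\end{lemma}
\begin{proof}
Let $\Xi$ consist of $J^\alpha$, $J^\beta$, and all $\Omega^\ell$ with $\ell<\alpha$ or $\ell>\beta$. Let $V=(V^\alpha,V^\beta)$. By (C3) and (C4), $(V,\Xi)$ determines $(Y^{\alpha+1},W)$. Since $X$ is independent of $\Xi$,
\begin{equation}\label{eq:start}
I(X;Y^{\alpha+1},W)\le H(V\mid\Xi)-H_0,\qquad H_0:=H(V\mid X,\Xi)\le2KR .
\end{equation}
Below, $j$ ranges over the $2m$ relays of stages $\alpha$ and $\beta$, and $F_t,J_t,Y_t,V_t$ refer to the stage of $j$.

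\emph{Step 1: a virtual network.} Given $\Xi$, generate a sequence of the same form as $V$ by running a virtual copy of each relay, with the message function of (C2). Compute the stream $W$ from the generated sequence by (C4). In each of the two stages, proceed round by round as follows.
\begin{itemize}
\item In a public round, draw $V_t$ uniformly. Independently give each virtual relay the input $V_t$ or $\bot$, with probability $1/2$ each.
\item In a private round, let $V_t$ be the message of the virtual relay $J_t$. Give that relay a uniformly random input from $\{0,1\}^R$ with probability $\eta$, and $\bot$ otherwise. Give the other relays $\bot$.
\end{itemize}
This defines a probability law that depends only on $\Xi$. It gives the true sequence $V$ probability $2^{-RM}\prod_jQ_j$. Here $M$ is the number of public rounds, summed over the two stages. The factor $Q_j$ is the probability that virtual relay $j$ sends $V_t$ in every round with $J_t=j$, when $W$ and the public values $V_t=Y_t$ are held at their true values. Gibbs' inequality gives
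\begin{equation}\label{eq:gibbs}
H(V\mid\Xi)\le2fKR+\sum_j\E[-\ln Q_j].
\end{equation}

\emph{Step 2: the influence of one reception.} Fix $j$ and a true execution. For $a\in\{0,1\}^R\cup\{\bot\}$, define $q_t(a)$ like $Q_j$, except that the inputs before round $t$ are set to their true values $a_{j,<t}$ and the input in round $t$ is set to $a$. Later inputs are still drawn by the virtual rule. By (C2), the messages in rounds up to and including $t$ are then automatically correct.

Let $\bar q_t$ be the average of $q_t(a)$ under the virtual rule for round $t$. Then $\bar q_1=Q_j$, $\bar q_{t+1}=q_t(a_{j,t})$ and $q_K\equiv1$. The true inputs have positive probability under the virtual rule, so $q_t(a_{j,t})>0$. Therefore
\begin{equation}\label{eq:tele}
-\ln Q_j=\sum_t\ln\frac{q_t(a_{j,t})}{\bar q_t}.
\end{equation}
Define the influence
\[
d_{j,t}=\frac{q_t(Y_t)-q_t(\bot)}{q_t(Y_t)+q_t(\bot)}\in[-1,1].
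\]
Let $B_t$ list the indicators $S_{j,t}$ of those stages among $\alpha,\beta$ for which round $t$ is public. The argument rests on the fact that $d_{j,t}$ can be computed in two ways.
\begin{enumerate}
\item[(M1)] It is a function of $(X,\Xi,V,B_{<t})$. Indeed, $(X,\Xi,B_{<t})$ determines $x$ and the earlier graphs, and so, by (C1), it determines $a_{j,<t}$ and $Y_t$. The pair $(V,\Xi)$ determines $W$, the later virtual rules, and the messages to be matched.
\item[(M2)] It is a function of $(Y,W,S_j,F_{>t})$. These variables determine $a_j$, and so, by (C2), all true messages of relay $j$. They also determine the public values after round $t$, and the rounds $t'>t$ with $J_{t'}=j$, namely those with $F_{t'}=0$ and $S_{j,t'}=1$.
\end{enumerate}

\emph{Step 3: private rounds.} If $F_t=0$ and $S_{j,t}=0$, the term in \eqref{eq:tele} vanishes. If $F_t=0$ and $S_{j,t}=1$, then $a_{j,t}=Y_t$ and
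\[
\bar q_t\ge(1-\eta)\,q_t(\bot)+\eta2^{-R}q_t(Y_t).
\]
Write $d=d_{j,t}$. For $d\le1/2$, the first summand bounds the term by
\[
-\ln(1-\eta)+\ln\frac{1+d}{1-d}\le2\eta+4|d|\le3\eta+\frac{4d^2}{\eta}.
\]
For $d>1/2$, the second summand bounds it by $\ln(2^R/\eta)\le R+1/\eta\le\kappa d^2$. In both cases the term is at most $3\eta+\kappa d^2$.

There are at most $2K$ such terms over all relays. By (M2), Lemma~\ref{lem:alike} applies in each of the two stages, with $Z=(Y,W)$ and $\psi_{j,t}=d_{j,t}^2$. Its hypothesis $fm\ge216$ follows from $\varepsilon\le1/4$. The private rounds thus contribute to $\sum_j\E[-\ln Q_j]$ at most
\begin{equation}\label{eq:priv}
6\eta K+\varepsilon\sum_{j,t}\E[F_td_{j,t}^2]+\Gamma(\iota_\alpha+\iota_\beta).
\end{equation}

\emph{Step 4: public rounds.} If $F_t=1$, the term in \eqref{eq:tele} equals $\ln(1+s_{j,t}d_{j,t})$, where $s_{j,t}=2S_{j,t}-1$. Let $p_{j,t}=\E[s_{j,t}\mid X,\Xi,V,B_{<t}]$. Write $D(p\|d)$ for the divergence between the laws on $\{-1,1\}$ with means $p$ and $d$. Dropping subscripts, (M1) gives
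\[
\E[\ln(1+sd)\mid X,\Xi,V,B_{<t}]=D(p\|0)-D(p\|d).
\]
Pinsker's inequality gives $d^2\le2p^2+2(p-d)^2\le4D(p\|0)+4D(p\|d)$. Since $\varepsilon\le1/4$,
\[
\E[\ln(1+sd)+\varepsilon d^2\mid X,\Xi,V,B_{<t}]\le(1+4\varepsilon)D(p\|0).
\]
Given $(X,\Xi,B_{<t})$, the entries of $B_t$ are independent fair bits. Hence
\[
\sum_{j,t}\E[F_tD(p_{j,t}\|0)]\le\sum_tI(B_t;V\mid X,\Xi,B_{<t})\le H_0,
\]
and consequently
\begin{equation}\label{eq:pub}
\sum_{j,t}\E[F_t\ln(1+s_{j,t}d_{j,t})]+\varepsilon\sum_{j,t}\E[F_td_{j,t}^2]\le(1+4\varepsilon)H_0 .
\end{equation}
Combining \eqref{eq:gibbs}, \eqref{eq:priv} and \eqref{eq:pub} yields
\[
H(V\mid\Xi)\le2fKR+6\eta K+(1+4\varepsilon)H_0+\Gamma(\iota_\alpha+\iota_\beta).
\]
Substituting this into \eqref{eq:start} completes the proof.
\end{proof}

\subsection*{The whole chain}
\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0$ such that, for all $R\ge1$ and $0<\delta\le R$, one can choose $f,m,L$ with
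\[
2L(m+1)+1\le c_0\Bigl(\frac R\delta\Bigr)^3\Bigl(R+\frac1\delta\Bigr)^2\log_2\frac{2R}{\delta}
\]
so that $I(x;W)\le\delta K$ for every deterministic $R$-bit protocol, every law of $x$, and every $K$.
\end{lemma}
\begin{proof}
Take $f=\delta/(8R)$ and $\eta=\min\{1/2,\delta/24\}$. With $\kappa$ and $\Gamma$ as in Lemma~\ref{lem:two}, take
\[
m=\left\lceil\frac{32\cdot216\,\kappa R}{f\delta}\right\rceil,\qquad L=\lceil\Gamma\rceil\left\lceil\log_2\frac{8R}{\delta}\right\rceil .
\]
Then $\kappa=O(R+1/\delta)$, $m=O(\kappa R^2/\delta^2)$ and $\Gamma=O(\kappa R/\delta)$, which gives the bound on the number of inner nodes. Also $\varepsilon\le\delta/(32R)\le1/4$, and each of $2fR$, $6\eta$ and $8\varepsilon R$ is at most $\delta/4$.

For $0\le r\le L$, define
\[
X_r=(x,\Omega^{L-r+1},\dots,\Omega^{L+r}),\qquad g_r=I(X_r;Y^{L-r+1},W).
\]
Thus $X_0=x$, $I(x;W)\le g_0$ and $g_L\le2KR$. For $r<L$, put $\alpha=L-r$ and $\beta=L+r+1$. Lemma~\ref{lem:two} says that
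\begin{equation}\label{eq:g1}
g_r\le\tfrac34\delta K+\Gamma(\iota_\alpha+\iota_\beta).
\end{equation}
The variables $\Omega^\alpha$, $X_r$ and $\Omega^\beta$ are independent, so the chain rule gives
\[
g_{r+1}=I(\Omega^\alpha;Y^\alpha,W)+I(X_r;Y^\alpha,W,\Omega^\alpha)+I(\Omega^\beta;Y^\alpha,W,\Omega^\alpha,X_r).
\]
By (C3), $(Y^\alpha,W,\Omega^\alpha)$ determines $Y^{\alpha+1}$. Together with $X_r$, it also determines $Y^\beta$. Hence
\begin{equation}\label{eq:g2}
g_{r+1}\ge\iota_\alpha+g_r+\iota_\beta .
\end{equation}
From \eqref{eq:g1} and \eqref{eq:g2},
\[
g_{r+1}-\tfrac34\delta K\ge\Bigl(1+\frac1\Gamma\Bigr)\bigl(g_r-\tfrac34\delta K\bigr).
\]
Since $(1+1/\Gamma)^L\ge8R/\delta$, we obtain $g_0-\frac34\delta K\le2KR\cdot\delta/(8R)=\frac14\delta K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bx[0]$ be uniform on the unit ball of $\cU$, so that blind nodes measure zero at all times. We use graph sequences that have a strongly connected graph at the first step of each window and no edges at the other steps. They satisfy Assumption~\ref{as:conn}, and $K$ rounds of communication take place before time $KT$.

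First let this graph be a fixed directed cycle. A blind node receives $KR$ bits before time $KT$. Convergence and Lemma~\ref{lem:vol} then give $R\ge hT$.

Now apply Lemma~\ref{lem:chain} with $\delta=hT/2$, and suppose that $N_0\ge2L(m+1)+1$. Use blind nodes as the inner nodes. Let $u_0$ be a node that is not blind; one exists by observability. Draw the graphs at random as above. For each value of the seed, the observer is a deterministic protocol with input $x=\bx[0]$. The target's estimate $\hat\bx$ at time $KT$ is a function of $W$ and the seed, so
\[
I(\bx[0];\hat\bx)\le I(\bx[0];W\mid\text{seed})\le KhT/2 .
\]
By Lemma~\ref{lem:vol},
\[
\limsup_{K\to\infty}\Pr\{\|\hat\bx-\bx[KT]\|\le1\}\le\frac1{2\ln2}<\frac34 .
\]
For a convergent observer this probability tends to $1$, by dominated convergence over the initial state and the graph sequence. This contradiction shows that $N_0<2L(m+1)+1$, which gives \eqref{eq:main} with $c=64c_0$. For fixed $hT$, it follows that $N_0=O(R^5\log(2R))$, which gives the last assertion.
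\end{proof}

\begin{corollary}[One sensor]
Let $N\ge2$, let $(\bA,\bC_1)$ be observable, let $\bC_i=0$ for $i\ge2$, and assume $Th_{\bA}\ge1$. The least message length $R^\star$ of a convergent, possibly randomized, observer satisfies
\[
c_1\left(\frac{(Th_{\bA})^3N}{\log_2N}\right)^{1/5}\le R^\star\le c_2\left(\sqrt{NTh_{\bA}}+Th_{\bA}+n\right),
\]
where $c_1,c_2>0$ are absolute constants.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. The lower bound is immediate if $2R^\star>NTh_{\bA}$. Otherwise, apply Theorem~\ref{thm:main} to the unstable subspace. It gives $N-1\le4c(R^\star)^5(Th_{\bA})^{-3}\log_2N$.
\end{proof}

Lemma~\ref{lem:chain} holds for every horizon, so it also applies to the dissemination of a finite string.

\begin{corollary}[Dissemination with arbitrary coding]
Let $R\le(\log N)^{O(1)}$, and let $N$ be large. There is an i.i.d.\ sequence of strongly connected directed graphs on $N$ nodes, with a designated source and target, that has the following property. Any randomized $R$-bit broadcast protocol that conveys $\sigma\ge2$ uniformly random bits from source to target within $K$ rounds, with success probability at least $2/3$, has
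\[
K\ge\sigma N^{1/5}/(\log N)^{O(1)}.
\]
\end{corollary}
\begin{proof}
Take $\delta=N^{-1/5}(\log N)^{C}$, with the constant $C$ so large that the network of Lemma~\ref{lem:chain} has at most $N-1$ inner nodes. Give the bits to $u_0$. Conditioning on the seed, Lemma~\ref{lem:chain} and Fano's inequality yield $\delta K\ge(2\sigma/3-1)\ln2$.
\end{proof}

\begin{remark}
The links of our network have ample capacity. Suppose that each relay were told, after each round, whether that round was private in its stage. It could then keep repeating the last message that it received in a private round. The next hub would obtain this message when the same relay is next chosen, and would know its position in the stream. With one bit to mark idle messages, the chain would carry $R-1$ bits per round in the long run, whatever its size. The loss therefore comes from the relays' ignorance of who else heard a message, which a cut-set bound does not detect.
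\end{remark}

\begin{remark}
The constants in the proof are large and have not been optimized, so Theorem~\ref{thm:main} is a statement about scaling. The proof uses one-way links and a common message for all listeners. It does not cover undirected graphs, or nodes that can address different messages to different listeners.
\end{remark}

\section{Conclusion}
We showed that the data-rate theorem does not extend to broadcast communication over time-varying directed graphs. With real-valued messages, the freshness indices of \cite{MRBS} handle time variation at the price of a few counters. With digital messages, every observer that works under joint strong connectivity needs a message length that grows polynomially with the number of nodes blind to a fixed unstable mode. For one sensor and a fixed unstable process and period, the required length lies between $(N/\log N)^{1/5}$ and $N^{1/2}$, up to constants, when randomization is allowed. We have not determined the exact exponent, or whether a polynomial lower bound holds on undirected graphs.

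\end{document}
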